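# The Price of Complete Record Analysis in Linear Bandits with Any Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Most linear contextual bandit algorithms pool the chosen context–reward pairs in one ridge regression and judge the arms by their fitted values and standard errors. Kim, Kim and Paik (2021) identify this with complete record analysis of missing data. We ask how much regret it costs, and answer for every number of arms $N$ and dimension $d$. With $m=\min\{N,d\}$, the best regret of such policies is $\tilde\Theta(m^{1/4}\sqrt{dT})$, while unrestricted policies attain $\tilde\Theta(\sqrt{dT})$. The lower bound holds for independent contexts with a known law. The upper bound is attained by a simple randomized policy and improves the previous $\tilde O(\sqrt{mdT})$. Its main step shows that the ridge error under this policy is a term of non-adaptive size plus a remainder whose cumulative squared size is $\tilde O(d/\sqrt m)$, in place of the usual $\tilde O(d)$.

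## 1 Introduction

A contextual bandit learner sees a context vector for each arm, pulls one arm, and receives a reward for that arm alone. With linear payoffs, the usual practice is to fit one ridge regression to all pulled pairs and to compare the arms through this fit. `LinUCB` and linear Thompson sampling (`LinTS`) both work this way.

Kim, Kim and Paik (2021) treat the unseen rewards as missing data, so that the ridge fit becomes a *complete record analysis*. They replace it with a doubly robust estimator in order to reduce the dependence of the regret on $d$. This raises a question about the fit itself: **what is the smallest regret of a policy that judges the arms only through the complete record fit?**

Two effects determine the answer. A policy with regret $\kappa\sqrt{dT}$ must react to effects of $\kappa$ standard errors, which biases the fit by $\sqrt d/\kappa$ standard errors in some direction. That bias can then hide one good arm among $m$, at a cost of $\sqrt{mdT}/\kappa$. The two costs balance at $\kappa=m^{1/4}$.

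The hard part is to attain this balance when $N<d$. The bias then far exceeds any affordable confidence width, so some arms are badly misjudged, and these errors change the data collected later.

Our contributions are the following.

- We give a policy based on the pooled ridge fit with regret $\tilde O(m^{1/4}\sqrt{dT})$ (Theorem 1). It needs no sample splitting and no eigenvalue condition.
- We prove a matching lower bound for all such policies (Theorem 2). It covers `LinUCB` with any radius and `LinTS` with any variance inflation.
- We prove an estimation error bound that controls the adaptive bias of the ridge fit along the whole run (Theorem 3).

Proofs not given in the main text are in the appendices.

## 2 Related works

When contexts do not react to the learner, regret $\tilde O(\sqrt{dT})$ is attained by splitting the data into layers (Auer, 2002; Chu et al., 2011), and this is optimal for $T\ge d^2$ (Chu et al., 2011). For the pooled fit, the best general guarantees we know are $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011; Agrawal and Goyal, 2013) and $\tilde O(\sqrt{NdT})$ by inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Hamidi and Bayati (2020) prove lower bounds specific to `LinTS`. Ben Yahmed et al. (2026) study `LinUCB` with small radii on curved action sets.

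The closest result is due to Jin (2026), who shows that $\tilde\Theta(m^{1/4}\sqrt{dT})$ is the minimax regret when contexts may depend on past rewards. His lower bound uses that dependence. His algorithms enumerate exponentially many repairs of the ridge fit, so they lie outside our class. Neither of our regret bounds follows from his. We borrow his idea of describing estimation error by a short list of repairs, but use it only in the analysis.

Adaptive sampling is known to bias sample means (Nie et al., 2018) and single least squares coordinates (Lin et al., 2023). Classical inference is restored when the design is close to a deterministic one (Lai and Wei, 1982; Praharaj and Khamaru, 2025). We instead show that a random subsample of the design carries little information about the noise, and bound the bias by that information in the manner of Russo and Zou (2016).

We also use online leverage sampling (Cohen et al., 2016), Richardson extrapolation, the Rademacher–Menshov dyadic decomposition, and the clone argument of Feldman et al. (2021). For bonuses quadratic in the standard error, see Oh and Lee (2026). We use no result of Kim et al. (2021).

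## 3 Policy class and proposed algorithm

### 3.1 Settings and assumptions

At round $t$, arm $i\le N$ has context $X_i(t)\in\mathbb R^d$ and mean reward $\mu_i(t)=X_i(t)^T\beta$. The learner pulls $a_t$ and receives $Y_t=X_t^T\beta+\eta_t$, where $X_t=X_{a_t}(t)$. The regret is $R(T)=\sum_{t\le T}\{\max_i\mu_i(t)-\mu_{a_t}(t)\}$. We take $N\ge2$ and a known horizon $T\ge d$.

**Assumption 1. Boundedness.** $\|X_i(t)\|_2\le1$ and $\|\beta\|_2\le1$.

**Assumption 2. Exogenous contexts.** The context sequence is drawn before the first round and revealed one round at a time. Independently distributed contexts are a special case.

**Assumption 3. Sub-Gaussian error.** Given the context sequence, the past and $a_t$, we have $\mathbb E e^{s\eta_t}\le e^{s^2/2}$ for all real $s$.

Write $m=\min\{N,d\}$ and $\ell=C_0\log(NT)$. The letters $c,C$ denote absolute constants that do not depend on $C_0$, and $C_0$ is a sufficiently large absolute constant. The notation $\tilde O$ hides powers of $\ell$.

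### 3.2 Ridge policies

For a penalty $\lambda>0$, let
$$A_t=\lambda I+\sum_{\tau<t}X_\tau X_\tau^T,\qquad \hat\beta_t=A_t^{-1}\sum_{\tau<t}X_\tau Y_\tau .$$
Define
$$\hat\mu_i(t)=X_i(t)^T\hat\beta_t,\qquad G_{ij}(t)=X_i(t)^TA_t^{-1}X_j(t),\qquad u_i(t)=G_{ii}(t).$$
We omit $t$ when it is clear.

A **ridge policy** chooses $a_t$ as a randomized function of $\hat\mu(t)$, $G(t)$ and everything observed in earlier rounds, including unchosen contexts. Its only restriction is that it sees the *current* arms through $(\hat\mu,G)$.

The class contains `LinUCB` with any data-dependent radius and inverse gap weighting of the ridge fit. It also contains `LinTS` with a common draw or one draw per arm, with or without the resampling rule of Kim et al. (2021).

### 3.3 Algorithm

Given $\kappa$, set
$$\lambda=\kappa^2,\quad u_0=\frac dT,\quad \gamma=\frac{\kappa}{\sqrt{u_0}},\quad \delta=\frac1{NT},\quad K=4\ell^2,\quad \psi(p)=K+\log\frac2{p+\delta}.$$
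Then $K\le\psi\le K+\ell$ on $[0,1]$. Let $p(\hat\mu,u)$ be the probability vector such that, for some $\nu$,
$$\hat\mu_i+\gamma(u_i+u_0)\psi(p_i)+\frac{\gamma u_0}{Np_i}=\nu\qquad(i=1,\dots,N).\tag{1}$$
The left side decreases strictly in $p_i$ and diverges at zero, so the solution exists and is unique.

> **Algorithm 1. Smoothed Ridge Sampling (`SRS`).** For $t=1,\dots,T$:
> 1. Compute $\hat\mu_i$ and $u_i$ for every arm.
> 2. Solve (1) for $p=p(\hat\mu,u)$.
> 3. Pull $a_t\sim p$ and update the ridge fit.

The second term of (1) makes $p$ insensitive to errors smaller than $\kappa$ standard errors. The third keeps some probability on arms that the fit underestimates. A round takes $O(Nd^2)$ operations, plus scalar root finding.

## 4 Theoretical results

Section 4.1 states the two regret bounds. Section 4.2 gives the estimation error bound and outlines its proof. Section 4.3 derives the cumulative regret from it.

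### 4.1 Matching regret bounds

**Theorem 1.** *Under Assumptions 1–3, `SRS` with $\kappa=\ell^5m^{1/4}$ satisfies*
$$\mathbb E R(T)\le C\ell^{13}m^{1/4}\sqrt{dT}.$$

**Theorem 2.** *There is an absolute constant $m_0$ such that the following holds for $m\ge m_0$ and $T\ge d^4$. There is a law of independently distributed contexts of norm at most one such that, with standard Gaussian errors, every ridge policy with $\lambda\le\sqrt T$ satisfies*
$$\sup_{\|\beta\|_2\le1}\mathbb E R(T)\ge c\,m^{1/4}\sqrt{dT}.$$

In this range, with $N\le T$ and $m_0$ large, the penalty of `SRS` is below $\sqrt T$. Complete record analysis therefore costs a factor $m^{1/4}$, up to logarithms. By Jin (2026), this is also the factor that adaptively chosen contexts cost an unrestricted learner.

### 4.2 An additive decomposition of the estimation error

**Theorem 3.** *Suppose Assumptions 1–3 hold and run `SRS` with $\ell^5\le\kappa\le\ell^5d^{1/4}$. On an extension of the probability space there are events $\mathcal E_t$ and vectors $b_t$, determined before $a_t$ is drawn, with $\mathbb P(\mathcal E_t^c)\le T^{-2}$. On $\mathcal E_t$,*
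$$|X_i(t)^T(\hat\beta_t-\beta-b_t)|\le2\ell^4\sqrt{u_i(t)}\quad\text{for all }i.\tag{2}$$
*Moreover,*
$$\mathbb E\sum_{t,i}p_i(t)\{X_i(t)^Tb_t\}^2+\mathbb E\max_t\|b_t\|_{A_t}^2\le\mathcal B:=C\ell^{28}\frac d{\kappa^2}.\tag{3}$$

The term in (2) is as small as for a fixed design, up to logarithms. Standard bounds give (3) only with $\tilde O(d)$ on the right. Conversely, Lemma 10 gives an instance on which *every* policy with Bayes regret below $c\kappa\sqrt{dT}$ errs by order $\sqrt d/\kappa$ standard errors in a fixed direction.

The proof imitates `SRS` by an auxiliary process that knows $\beta$ and is corrected whenever its predictions go wrong. The corrections and a random subsample of the pulls form a transcript. We show that the information in this transcript is bounded by the number of corrections plus $\tilde O(d/\kappa^2)$. We then show that the number of corrections is at most a small multiple of that information. The two inequalities together bound both quantities.

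### 4.3 Bound for the cumulative regret

**Lemma 4.** *Let $*$ denote an optimal arm and $v_i=X_i(t)^Tb_t$. On $\mathcal E_t$,*
$$\mu_*-\sum_ip_i\mu_i\le4\gamma K\sum_ip_i(u_i+u_0)+\sum_ip_i|v_i|+\frac1{4\gamma}\min\Big\{\frac{Np_*v_*^2}{u_0},\ \|b_t\|_{A_t}^2\Big\}.$$

*Proof.* Averaging (1) over $p$ and comparing with its equation for arm $*$ gives
$$\hat\mu_*-\sum_ip_i\hat\mu_i\le3\gamma K\sum_ip_i(u_i+u_0)-\gamma K(u_*+u_0)-\frac{\gamma u_0}{Np_*}.$$
Since $\gamma(u_i+u_0)\ge2\kappa\sqrt{u_i}$, inequality (2) gives $|\hat\mu_i-\mu_i|\le|v_i|+\gamma(u_i+u_0)$. Thus the regret is at most the first two terms of the claim plus
$$|v_*|-\gamma u_*-\frac{\gamma u_0}{Np_*}.$$
Now apply $x-y\le x^2/(4y)$ with either negative term as $y$, using $v_*^2\le u_*\|b_t\|_{A_t}^2$. ∎

*Proof of Theorem 1.* The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_tu_{a_t}(t)\le2d\log(1+T)$. Hence
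$$\mathbb E\sum_{t,i}p_iu_i\le d\ell.\tag{4}$$
The events $\mathcal E_t^c$ contribute at most 2 to the regret. Sum Lemma 4 over $t$, and use (3), (4) and $T=d/u_0$:
$$\mathbb ER(T)\le2+C\ell^3\kappa\sqrt{dT}+\sqrt{T\mathcal B}+\frac{m\mathcal B}{\gamma u_0}\le C\Big(\ell^3\kappa+\frac{\ell^{28}m}{\kappa^3}\Big)\sqrt{dT}.$$
Substituting $\kappa=\ell^5m^{1/4}$ finishes the proof. ∎

## 5 Conclusion

Judging arms through one pooled ridge regression raises the optimal regret by a factor $\min\{N,d\}^{1/4}$, up to logarithms. No exploration rule removes this factor, and smooth randomization attains it for every number of arms. A better rate requires a different view of the current arms, such as the layered or doubly robust estimators provide.

## A Technical lemmas

Let $L=\lceil\log_2T\rceil+1\le\ell$. The *dyadic intervals* are the nonempty sets $\{(j-1)2^k+1,\dots,j2^k\}\cap[1,T]$ for $0\le k<L$, with different levels counted separately. Each round lies in $L$ of them. Every prefix or suffix of a dyadic interval is a disjoint union of at most $L$ dyadic intervals.

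For vectors $z_1,\dots,z_T$, put
$$z_I=\sum_{t\in I}z_t,\qquad \mathcal N(z)=\sum_I\|z_I\|^2_{A_{\max I}^{-1}}.$$

**Lemma 5.** *Let $B_1\preceq\dots\preceq B_T$ satisfy $B_t\succeq A_t/\omega$, and let $\theta_\tau=\sum_{t>\tau}B_t^{-1}z_t$. Then*
$$V:=\lambda\|\theta_0\|_2^2+\sum_{\tau\ge1}(X_\tau^T\theta_\tau)^2\le\omega^2L^3\mathcal N(z).$$

*Proof.* For a dyadic interval $J$, let $\theta_J=\sum_{t\in J}B_t^{-1}z_t$. Each $\theta_\tau$ is a sum of at most $L$ vectors $\theta_J$ with $\min J>\tau$. Therefore
$$V\le L\sum_J\|\theta_J\|^2_{A_{\min J}}\le\omega L\sum_J\|\theta_J\|^2_{B_{\min J}}.$$
Fix $J=[a,b]$. Put $c_s=\sum_{t=a}^sz_t$, $D_s=B_s^{-1}-B_{s+1}^{-1}$ for $s<b$, and $D_b=B_b^{-1}$. Then $D_s\succeq0$, $\sum_{s=t}^bD_s=B_t^{-1}$ and $\theta_J=\sum_sD_sc_s$. By Cauchy–Schwarz and the dyadic decomposition of each $c_s$,
$$\|\theta_J\|_{B_a}^2\le\sum_s\|c_s\|_{D_s}^2\le L\sum_{I\subseteq J}\|z_I\|^2_{B_{\max I}^{-1}}.$$
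Finally, $B_t^{-1}\preceq\omega A_t^{-1}$, and each $I$ lies in at most $L$ intervals $J$. ∎

Here and below, terms belonging to zero contexts are read as zero.

**Lemma 6.** *Fix $X_1,\dots,X_T$, $\lambda\ge\ell^{10}$ and $h\in[\ell^{-5},\ell^{-3}]$. Let $\xi_\tau\in\{0,1\}$ have conditional mean $r_\tau=\bar u_\tau/(\bar u_\tau+h)$, where $\bar u_\tau\ge\frac12\|X_\tau\|^2_{A_\tau^{-1}}$ is determined by the earlier coins. Put*
$$B_t=\lambda I+\sum_{\tau<t}\frac{\xi_\tau}{r_\tau}X_\tau X_\tau^T.$$

*(a) Always $A_t/(T+1)\preceq B_t\preceq(T+1)A_t$. With probability at least $1-e^{-2\ell^2}$, we have $\frac12A_t\preceq B_t\preceq\frac32A_t$ for all $t\le T$.*

*(b) Suppose the $\bar u_\tau$ are nonrandom. Let $n=\lfloor\ell\rfloor$ and $h_j=j^2\ell^{-5}$ for $1\le j\le n$. There are numbers $|w_j|\le2$, depending only on $n$, such that*
$$\Big\|\sum_{j=1}^nw_jA_t^{1/2}\,\mathbb E_{h_j}[B_t^{-1}]\,A_t^{1/2}-I\Big\|\le e^{-\ell/2}.$$

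*Proof.* (a) Let $y_\tau=A_t^{-1/2}X_\tau$ and
$$E=A_t^{-1/2}B_tA_t^{-1/2}-I=\sum_{\tau<t}(\xi_\tau/r_\tau-1)y_\tau y_\tau^T.$$
We have $\|y_\tau\|_2^2\le\min\{1/\lambda,2\bar u_\tau\}$ and $\sum y_\tau y_\tau^T\preceq I$. So the summands are martingale differences of norm at most $2h$, and their conditional second moments sum to at most $2hI$. In particular $\|E\|\le T$. Together with $B_t\succeq\lambda I$, this gives the first claim.

For differences of norm at most $R$ and predictable variation at most $v$, the matrix Freedman inequality (Tropp, 2011) states
$$\mathbb P(\|E\|\ge x)\le2d\exp\{-x^2/(2v+2Rx/3)\}.$$
Thus $\mathbb P(\|E\|\ge\frac12)\le2de^{-\ell^3/20}$. Take a union bound over $t$.

(b) With $y=h/\bar u_\tau$ and $k\ge1$,
$$\mathbb E(\xi_\tau/r_\tau-1)^k=\frac{y^k+(-1)^ky}{1+y}.$$
This is a polynomial in $h$ of degree less than $k$ that vanishes at $h=0$. By independence, $P(h)=\mathbb E_h\sum_{k<n}(-E)^k$ is a matrix polynomial of degree less than $n$ with $P(0)=I$. Lagrange interpolation gives $\sum_jw_jP(h_j)=I$, where
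$$w_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2}=\frac{2(-1)^{j+1}(n!)^2}{(n-j)!\,(n+j)!}.$$
The remainder of the series for $(I+E)^{-1}$ is $(-E)^n(I+E)^{-1}$. By (a), its expected norm is at most $2^{1-n}+(T+1)^{n+1}e^{-2\ell^2}$. Multiplying by $\sum|w_j|\le2n$ proves the claim. ∎

## B Proof of Theorem 3

Condition on the context sequence. Put $\alpha=\ell^4$ and
$$e_t=\hat\beta_t-\beta=A_t^{-1}\Big(\sum_{\tau<t}X_\tau\eta_\tau-\lambda\beta\Big).$$

### B.1 The auxiliary process

The process observes `SRS` and never influences it. It maintains matrices $W$ and $U_t$, both starting at $\lambda I$. It also maintains a vector $c_I$ for each dyadic interval, starting at zero. In round $t$, write $x_i=X_i(t)$ and
$$\bar u_i=\|x_i\|^2_{W^{-1}},\qquad\rho_i=\|x_i\|_{U_t^{-1}},\qquad v_i=x_i^TU_t^{-1}\sum_{I\ni t}c_I,$$
always evaluated at the current state. The round has four steps. Each loop takes the least eligible arm.

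1. **Width corrections.** While some $|\bar u_i-u_i|>\bar u_i/(16\ell)$, add $\pm x_ix_i^T/(32\ell\bar u_i)$ to $W$, with the sign of $\bar u_i-u_i$.
2. **Mean corrections.** While some $|x_i^Te_t-v_i|>\alpha\rho_i$, add $y=\pm\alpha x_i/(L\rho_i)$ to every $c_I$ with $I\ni t$, with the sign of $x_i^Te_t-v_i$.
3. **Imitation.** Put $q=p(\mu+v,\bar u)$.
4. **Update.** After the pull, toss a coin $\xi_t$ of mean $r_t=\bar u_{a_t}/(\bar u_{a_t}+\ell^{-3})$. Set $U_{t+1}=U_t+\xi_tX_tX_t^T/r_t$, and add $\sum_iq_ix_ix_i^T$ to $W$.

Step 1 terminates by the proof of Lemma 7, and afterwards $u_i/2\le\bar u_i\le2u_i\le2/\lambda$. Step 2 terminates because each correction lowers $\|e_t-U_t^{-1}\sum_{I\ni t}c_I\|_{U_t}^2$ by at least $\alpha^2$.

Let $M'$ and $M$ be the total numbers of width and mean corrections. Let $c_I(t)$ be the value of $c_I$ after step 2. Define
$$\mathcal E_t=\{U_t\succeq A_t/2\},\qquad b_t=\mathbb 1_{\mathcal E_t}\,U_t^{-1}\sum_{I\ni t}c_I(t).$$
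Lemma 6(a), applied conditionally on the run of `SRS`, gives $\mathbb P(\mathcal E_t^c)\le e^{-2\ell^2}$. On $\mathcal E_t$ we have $\rho_i^2\le2u_i$, so (2) holds. It remains to prove (3).

### B.2 Stability of the selection probabilities

Put $s_i=\bar u_i+u_0\le2$, and define
$$\chi_i=(p_i-q_i)\log\frac{p_i+\delta}{q_i+\delta},\qquad H_t=\sum_is_i\chi_i,\qquad H=\sum_tH_t.$$

**Lemma 7.** $\mathbb E[H+M']\le C(\ell^9d/\kappa^2+1)$.

*Proof.* We use the potential $D=\operatorname{tr}(A^{-1}W)-\log\det(A^{-1}W)-d$, where $A$ is the current Gram matrix. It is nonnegative and starts at zero.

A width correction with coefficient $s=\pm1/(32\ell)$ changes $D$ by
$$su_i/\bar u_i-\log(1+s)\le s^2-s(1-u_i/\bar u_i)\le-s^2.$$
Thus step 1 terminates, and each correction lowers $KD$ by at least $1/256$.

Now consider the change $D^+-D$ caused by pulling arm $a$ and performing step 4. Use the Sherman–Morrison formula, the bound $\|A^{-1}x_a\|_W^2\ge u_a^2/\bar u_a$, and $\det(I+P)\ge1+\operatorname{tr}P$ for $P\succeq0$. They give
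$$D^+-D\le\sum_iq_iu_i-\frac{u_a^2}{\bar u_a(1+u_a)}+u_a-\log\Big(1+\sum_iq_i\bar u_i\Big).$$
Let $\Delta_i=u_i-\bar u_i$, and let $\mathbb E_t$ average over $a\sim p$. Since $u_i,\bar u_i\le2/\lambda$,
$$\mathbb E_t[D^+-D]\le\sum_i(q_i-p_i)\Delta_i-\sum_i\frac{p_i\Delta_i^2}{\bar u_i}+\frac C\lambda\sum_i(p_iu_i+q_i\bar u_i).\tag{5}$$

Subtract the equations (1) for $p$ and $q$, multiply by $(p_i-q_i)/\gamma$, and sum over $i$. The constants $\nu$ cancel, and the last terms of (1) make a nonpositive contribution. With $\zeta_i=(x_i^Te_t-v_i)/\gamma$ and $0\le\psi-K\le\ell$, we obtain
$$K\sum_i(q_i-p_i)\Delta_i\le-H_t+\sum_is_i\vartheta_i|p_i-q_i|,\qquad\vartheta_i=\frac{|\zeta_i|+\ell|\Delta_i|}{s_i}.\tag{6}$$
On $\mathcal E_t$ we have $|\zeta_i|\le\alpha s_i/\kappa$ and $\zeta_i^2/s_i\le2\alpha^2u_i/\kappa^2$. In particular $\vartheta_i\le1/8$.

The inequality $\chi_i\ge(p_i-q_i)^2/(p_i+\delta+|p_i-q_i|)$ implies $|p_i-q_i|\le\chi_i+\sqrt{\chi_i(p_i+\delta)}$. Therefore
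$$\vartheta_i|p_i-q_i|\le\chi_i/4+2(p_i+\delta)\vartheta_i^2,\qquad q_i\le2(p_i+\delta+\chi_i).$$
The right side of (6) is thus at most
$$-\frac34H_t+\frac{8\alpha^2}{\kappa^2}\sum_ip_iu_i+4\ell^2\sum_i\frac{p_i\Delta_i^2}{\bar u_i}+\frac1T.$$
Because $K=4\ell^2$, its third term cancels against the negative term in $K$ times (5). As $K/\lambda\le4\ell^{-8}$, we get on $\mathcal E_t$
$$K\,\mathbb E_t[D^+-D]+\tfrac12H_t\le\frac{C\ell^8}{\kappa^2}\sum_ip_iu_i+\frac2T.$$
Off $\mathcal E_t$ the left side is at most $C\ell^2$, so those rounds contribute at most 1 in expectation. Sum over $t$, and use $D\ge0$ and (4). ∎

### B.3 The mean corrections

Let $z_t$ be the sum of the vectors $y$ added in round $t$, and let $F=\sum_tz_t^Te_t$. Define
$$Z=\sum_I\|z_I\|^2_{U^{-1}_{\max I+1}}+\sum_t\sum_{I\ni t}\|c_I(t)\|^2_{U_t^{-1}-U_{t+1}^{-1}}.$$
Keeping only $t=\max I$ in the second sum shows that
$$Z\ge\sum_I\|z_I\|^2_{U_{\max I}^{-1}}.\tag{7}$$

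**Lemma 8.** *The following hold.*

*(a) $Z+\alpha^2M/L\le2F$.*

*(b) The left side of (3) is at most $4L^3\,\mathbb EZ$.*

*(c) $\mathbb EZ$ and $\mathbb EM$ are finite, and $\mathbb E\mathcal N(z)\le2\mathbb EZ+1$.*

*Proof.* (a) By telescoping, $Z$ is the total change in $\sum_{I\ni t}\|c_I\|^2_{U_t^{-1}}$ caused by all mean corrections. One correction changes this sum by
$$2y^TU_t^{-1}\sum_{I\ni t}c_I+\frac{\alpha^2}L.$$
By the condition that triggers it, this is at most $2y^Te_t-\alpha^2/L$. Sum over the corrections.

(b) On $\mathcal E_t$, the Sherman–Morrison formula gives
$$\mathbb E[U_t^{-1}-U_{t+1}^{-1}\mid\text{past}]=\sum_i\frac{p_iU_t^{-1}x_ix_i^TU_t^{-1}}{1+\rho_i^2(1+\ell^{-3}/\bar u_i)}\succeq\frac12\sum_ip_iU_t^{-1}x_ix_i^TU_t^{-1}.$$
By Cauchy–Schwarz over the $L$ intervals containing $t$, the first term of (3) is at most $2L\,\mathbb EZ$.

Each $c_I(t)$ is a sum of at most $L$ vectors $z_{I'}$ with $\max I'\le t$. So $\|c_I(t)\|^2_{U_t^{-1}}\le LZ$ by (7), and $\|b_t\|_{A_t}^2\le2L^3Z$.

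(c) Let $\Lambda=\sum_t\|e_t\|_{A_t}^2$. Since $\|e_t\|_{A_t}\le\sqrt\lambda+(\sum_\tau\eta_\tau^2)^{1/2}$, we have $\mathbb E\Lambda^2\le CT^4\lambda^2$. By (7) and Lemma 6(a), $F\le\{(T+1)Z\Lambda\}^{1/2}$. Part (a) now gives
$$Z+\alpha^2M/L\le4(T+1)\Lambda.$$
Finally, $\mathcal N(z)\le(T+1)Z$ always, and $\mathcal N(z)\le\frac32Z$ outside an event of probability $e^{-2\ell^2}$. Apply Cauchy–Schwarz on that event. ∎

### B.4 A change of measure

Fix $j\le\lfloor\ell\rfloor$. In each round toss a second coin of mean $\bar u_{a_t}/(\bar u_{a_t}+h_j)$, which affects nothing defined so far. Let $B_t$ be the matrix of Lemma 6 built from these coins. Define $\theta_\tau$ and $V$ as in Lemma 5, and put
$$F_j=\sum_tz_t^TB_t^{-1}A_te_t=\sum_\tau(X_\tau^T\theta_\tau)\eta_\tau-\lambda\beta^T\theta_0.$$

**Lemma 9.** *For every $s>0$,*
$$|\mathbb EF_j|\le\frac s2\,\mathbb EV+\frac{\mathcal I+\lambda}s,\qquad\text{where }\ \mathcal I=3+\ell\,\mathbb E[M+M']+4\ell^5\,\mathbb EH.$$

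*Proof.* Call a round *marked* if at least one of its two coins equals 1. The *transcript* lists the arm and sign of every correction. It also records which rounds are marked and, for those rounds, the pulled arm and the two coins.

The contexts and $\beta$ are fixed. Hence the transcript determines the auxiliary process, including $q$, as well as the matrices $B_t$ and every $\theta_\tau$.

Let $R_i\le2\ell^5\bar u_i$ be the probability that a pull of arm $i$ is marked. Let $P$ be the true joint law. Define a second law $Q$ round by round.

- Each of the two lists of corrections continues with probability $1/(2T)$ at every step, with a uniform arm and sign.
- The round is marked with arm $i$ with probability $(q_i+\delta)R_i$, and the coins then have their usual conditional law. If these probabilities sum to more than one, which cannot happen under $P$, the round is left unmarked.
- In an unmarked round, arm $i$ is pulled with probability proportional to $p_i(1-R_i)$.
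- Rewards are generated as under $P$.

Under $Q$, the transcript evolves by probabilities that depend only on its own past. It can therefore be drawn first. Given the transcript, the vectors $\theta_\tau$ are fixed and the errors remain conditionally sub-Gaussian. Thus
$$\mathbb E_Q\exp\Big\{\pm s\sum_\tau(X_\tau^T\theta_\tau)\eta_\tau-\frac{s^2}2\sum_\tau(X_\tau^T\theta_\tau)^2\Big\}\le1.$$
Apply the Donsker–Varadhan inequality $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$, together with
$$\lambda|\beta^T\theta_0|\le\tfrac s2\lambda\|\theta_0\|_2^2+\tfrac\lambda{2s}.$$
It remains to show that $\mathrm{KL}(P\|Q)\le\mathcal I$. We use the chain rule.

The corrections are deterministic given the past under $P$. They contribute at most $2+\ell\,\mathbb E[M+M']$. The rewards and the arms pulled in unmarked rounds contribute nothing.

For the marks, write $k(a,b)=a\log(a/b)-a+b$. Put $P_1=\sum p_iR_i$ and $Q_1=\sum(q_i+\delta)R_i$, both at most $1/2$. One round contributes
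$$\sum_iR_i\,k(p_i,q_i+\delta)+k(1-P_1,1-Q_1)\le2\sum_iR_i\,k(p_i,q_i+\delta).$$
Here we used $k(1-a,1-b)\le k(a,b)$ for $a,b\le1/2$, followed by the log-sum inequality. Also,
$$k(p_i,q_i+\delta)\le k(p_i+\delta,q_i+\delta)+\delta\ell\le\chi_i+\delta\ell.$$
The marks therefore contribute at most $4\ell^5\,\mathbb EH+1$. ∎

### B.5 Completion of the proof

Condition on the run of `SRS` and on the auxiliary process. The second coins are then independent, with fixed means. By Lemma 6(b),
$$\Big|\mathbb EF-\sum_jw_j\,\mathbb EF_j\Big|\le e^{-\ell/2}\,\mathbb E[\mathcal N(z)+\Lambda].$$
Lemmas 5 and 6(a) give $\mathbb EV\le5\ell^3\,\mathbb E\mathcal N(z)$ for each $j$.

Use Lemma 9 with $s=1/(80\ell^4)$, the bound $\sum|w_j|\le2\ell$, and Lemma 8(a),(c). Since $\alpha^2/L\ge\ell^7$,
$$\mathbb EZ+\ell^7\,\mathbb EM\le2\,\mathbb EF\le\tfrac12\mathbb EZ+C\ell^5(\mathcal I+\lambda).$$
By Lemma 7,
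$$\mathcal I\le\ell\,\mathbb EM+C\ell^5(\ell^9d/\kappa^2+1).$$
The resulting term $C\ell^6\,\mathbb EM$ is absorbed on the left. Using $\ell^{10}\le\lambda=\kappa^2$ and $\kappa^4\le\ell^{20}d$, we conclude that
$$\mathbb EZ\le C\ell^{19}d/\kappa^2+C\ell^5\kappa^2\le C\ell^{25}d/\kappa^2.$$
Lemma 8(b) gives (3). ∎

## C Proof of Theorem 2

Notation introduced in this appendix is local to it. Let $\epsilon>0$ be a small absolute constant. Terms $o(1)$ vanish uniformly as $m\to\infty$.

For $1\le\kappa\le d^{1/4}$, set
$$d_0=\lfloor d/2\rfloor,\quad J=\lfloor m/5\rfloor,\quad n=\Big\lfloor\frac T{4d}\Big\rfloor,\quad\sigma^2=\frac{\epsilon\kappa^2}n,\quad\Delta=\frac{\sqrt{d_0}}{2\sqrt{2\pi}\,\sigma n}.$$
Since $T\ge d^4$ and $\lambda\le\sqrt T$,
$$\sigma\le8\epsilon\Delta,\qquad \frac\lambda n+\lambda\sigma^2+\Delta\sqrt d+\frac1{\Delta\sqrt n}=o(1).$$

Choose distinct standard basis vectors $e_1,\dots,e_{d_0}$, $g_0$, and $f_k,g_k$ for $1\le k\le J$. Put $f_0=d_0^{-1/2}\sum_ie_i$. Block 0 is the span of the $e_i$ and $g_0$. Block $k\ge1$ is the span of $f_k$ and $g_k$.

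Draw $\beta_i=e_i^T\beta$ independently from $N(0,\sigma^2)$. Set $g_k^T\beta=d^{-1/2}$ for $0\le k\le J$, and set all other coordinates to zero. We bound the Bayes regret and remove the event $\|\beta\|_2>1$ at the end.

### C.1 Small regret forces bias

In the first stage, each standard basis vector is the context of all arms for $n$ rounds. Then, for each $i\le d_0$, there are $n$ rounds in which arm 1 has context $e_i$ and the other contexts are zero. This takes at most $T/2$ rounds. Let $R_1$ be the regret of this stage and $\hat\beta^0$ the ridge fit at its end.

**Lemma 10.** *For any policy with $\mathbb ER_1\le\epsilon d_0n\sigma$,*
$$\mathbb E|f_0^T\hat\beta^0+\Delta|\le\{14\epsilon+o(1)\}\Delta.$$

*Proof.* Let $n_i\in[n,2n]$ count the pulls of $e_i$. The posterior mean of $\beta_i$ is $\hat\beta_i^0(n_i+\lambda)/(n_i+\sigma^{-2})$. Therefore
$$f_0^T\hat\beta^0=\mathbb E\Big[f_0^T\beta+\frac{\sigma^{-2}-\lambda}{\sqrt{d_0}}\sum_i\frac{\beta_i}{n_i+\lambda}\ \Big|\ \text{data}\Big].$$
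Let $n_i^*=2n$ if $\beta_i>0$, and $n_i^*=n$ otherwise. Then $R_1=\sum_i|\beta_i||n_i-n_i^*|$, so replacing every $n_i$ by $n_i^*$ changes the sum by at most $R_1/n^2$.

After this replacement the summands are independent. Each has mean $-\{1+o(1)\}\sigma/(2\sqrt{2\pi}\,n)$ and standard deviation at most $\sigma/n$. By Jensen's inequality,
$$\mathbb E|f_0^T\hat\beta^0+\Delta|\le\sigma+\frac{\mathbb ER_1}{\sigma^2\sqrt{d_0}\,n^2}+o(\Delta)\le\{8\epsilon+6\epsilon+o(1)\}\Delta.\qquad∎$$

Now take $\kappa=m^{1/4}$. The threshold in Lemma 10 is then of order $m^{1/4}\sqrt{dT}$, so we may assume that its hypothesis holds.

### C.2 Bias hides the optimal arm

Put
$$n'=\lfloor T/J\rfloor,\qquad T'=\lfloor10^{-5}Jn'\rfloor,\qquad\rho^2=\epsilon n/n',\qquad M_k=[\,f_k,\ \Delta\sqrt d\,g_k\,].$$
In each of the next $T'$ rounds, draw independent uniform vectors
$$y_0\in[1,2]\times[\tfrac14,\tfrac12],\qquad y_k\in[\tfrac14,4]\times[-3,0]\quad(1\le k\le J).$$
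Offer the contexts $\rho M_ky_k$ for $0\le k\le J$, padded with zero contexts, in a uniformly random order. Their norms are at most $5\rho\le1$. All later contexts are zero. The contexts are independent across rounds, and their law depends on neither $\beta$ nor the policy.

If $|f_0^T\beta|\le0.01\Delta$, the arm of block 0 has mean at least $\rho\Delta/5$, and every other arm has mean at most zero.

The matrix $A_t$ is block diagonal, so $G$ is diagonal. About the arm of block $k$, the policy sees only a rescaling of
$$\Phi_k(y_k)=(y_k^T\Gamma_ky_k,\ w_k^Ty_k),\qquad\Gamma_k=nM_k^TA_t^{-1}M_k,\quad w_k=M_k^T\hat\beta_t/\Delta.$$

Put $\bar w_0=(-1,1)^T$ and $\bar w_k=(0,1)^T$ for $k\ge1$. Call block $k$ *regular* if it has had fewer than $n'$ pulls in this stage and $\|w_k-\bar w_k\|_2\le0.01$. Call a round *regular* if block 0 and at least $J/2$ other blocks are regular.

**In a regular round, block 0 is pulled with probability at most $2000/J$.** On a regular block, $nI\preceq A_t\preceq3nI$. Hence $(\Gamma_k)_{11}\in[1/3,1]$, and the other entries of $\Gamma_k$ are $o(1)$. The Jacobian determinant of $\Phi_k$ at $y=(y^{(1)},y^{(2)})$ is
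$$2(\Gamma_k)_{11}\,y^{(1)}w_k^{(2)}+o(1)>0.$$
So the first component of $\Phi_k$ is strictly monotone along the level lines of the second, and $\Phi_k$ is injective on its rectangle.

For $k=0$, the Jacobian is at least $1/2$. Thus $\Phi_0(y_0)$ has density at most 8, and it takes values in $\mathcal R=[\frac14,5]\times[-2,-\frac14]$.

For a regular block $k\ge1$, fix a value of $w_k^Ty$ in $[-2,-\frac14]$ and let $y^{(1)}$ run from $\frac14$ to 4. Then $y^{(2)}$ stays in $[-3,0]$, and $y^T\Gamma_ky$ passes from below $\frac14$ to above 5. The Jacobian is at most 9. Hence $\Phi_k(y_k)$ has density at least $1/102$ on $\mathcal R$.

Each regular block $k\ge1$ can therefore be generated by drawing from the law of $\Phi_0(y_0)$ with probability $10^{-3}$, and from a residual law otherwise. Suppose $S$ blocks make the first choice. Those blocks and block 0 are exchangeable from the policy's view, so it picks block 0 with probability at most $1/(S+1)$. Since $S$ is binomial with at least $J/2$ trials, $\mathbb E[1/(S+1)]\le2000/J$.

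**With probability at least one half, all rounds are regular.** Let $w_k^0$ be the initial value of $w_k$, and let $w_k^*=M_k^T\beta/\Delta$. Lemma 10 and the forced pulls show that
$$\|w_k^0-\bar w_k\|_2\le0.005\qquad\text{and}\qquad|f_k^T\beta|\le0.01\Delta.$$
This holds with probability $1-C\epsilon-o(1)$ for $k=0$, and with probability $1-o(1)$ for each $k\ge1$.

The ridge update gives
$$w_k-w_k^0=\Gamma_k\Big\{\frac{\rho^2}n\sum yy^T(w_k^*-w_k^0)+\frac\rho{n\Delta}\sum y\,\eta\Big\},$$
where the sums run over the pulls of block $k$ in this stage, and $\|\Gamma_k\|\le1$. On the preceding event, the first term in braces has norm at most $50\epsilon$ during the first $n'$ pulls. By Doob's inequality, the expected maximum norm of the second term over those pulls is at most $10\sqrt\epsilon/(\Delta\sqrt n)=o(1)$.

Take $\epsilon$ small and $m_0$ large. By Markov's inequality, the following hold together with probability at least $1/2$:

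- $|f_0^T\beta|\le0.01\Delta$.
- Block 0 and at least $3J/4$ other blocks remain regular until their $n'$th pull.
- Block 0 is pulled fewer than $n'$ times in regular rounds. Indeed, the expected number of such pulls is at most $2000T'/J\le0.02n'$.

At most $T'/n'\le J/4$ blocks ever receive $n'$ pulls. By induction, every round is regular on this event. The Bayes regret is therefore at least
$$\frac12(T'-n')\frac{\rho\Delta}5\ge cT\frac{\sqrt{d_0/n'}}\kappa\ge c\,m^{1/4}\sqrt{dT}.$$

Finally, let $\beta'=(\beta_1,\dots,\beta_{d_0})$. If $\|\beta\|_2>1$, then $\|\beta'\|_2^2>3/4$. That event contributes at most
$$CT\,\mathbb E\|\beta'\|_2^4\le CT(d_0\sigma^2)^2\le Cd$$
to the Bayes regret, which is negligible. Some $\beta$ in the unit ball therefore has the stated regret. ∎

## D Limitations of this work

1. The two bounds match only up to powers of $\log(NT)$. We have not optimized these powers or the constants, and we make no claim about practical performance.
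2. The lower bound needs $m\ge m_0$ and $T\ge d^4$. Its contexts are independent but not identically distributed, and they do not satisfy the eigenvalue assumption of Kim et al. (2021). We do not determine the best regret of ridge policies under either additional condition.
3. The lower bound does not cover policies that inspect the current contexts other than through $(\hat\mu,G)$.
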